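# Existence of Optimal Policies in MDPs with Conditional Lexicographic Reward Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Many planning problems rank their objectives differently in different states. A car, for instance, may put travel time first while its driver is alert and fatigue first afterwards. Lexicographic MDPs (LMDPs) model such problems, but their original analysis yields an optimal policy only under an assumption about the run of value iteration. We settle the existence question for exact (zero-slack) preferences, allowing policies to use memory and randomization. A set of orderings guarantees an optimal policy if and only if no objective's rank varies by more than one. In particular, every two-objective LMDP is solvable, by a policy whose executed behavior is stationary and deterministic. With three objectives, deciding whether an optimal policy exists is $\Sigma^1_1$-complete, so it lies beyond every level of the arithmetical hierarchy.

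## 1 Introduction

Priorities among objectives often depend on circumstances. When one lexicographic ordering applies everywhere, a discounted MDP has a stationary optimal policy (Gábor, Kalmár, and Szepesvári 1998; Shakerinava, Ravanbakhsh, and Oberman 2025). Wray, Zilberstein, and Mouaddib (2015) introduced LMDPs, in which each region of the state space has its own ordering, and related them to games whose players are the regions. Their algorithm, Lexicographic Value Iteration (LVI), converges under the assumption that the regions stabilize one after another. Rustagi, Anand, and Saisubramanian (2025) resolve conflicts by imposing an additional ordering on the contexts themselves. Neither approach determines when conditional priorities can be satisfied at all.

Game theory offers partial answers. Stationary deterministic equilibria can fail to exist (Zinkevich, Greenwald, and Littman 2005), so memory must be allowed. For scalar discounted payoffs, compactness then gives a subgame-perfect equilibrium (Fudenberg and Levine 1983). That argument fails for lexicographic preferences, which are discontinuous. De Pril et al. (2014) handle lexicographic tie-breaking for Nash equilibria, which need not be optimal after a deviation. Le Roux (2015) characterizes the preferences that guarantee subgame perfection in a different class of games, but two opposite lexicographic orderings already violate his condition.

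On the computational side, Ummels and Wojtczak (2011) prove undecidability for equilibria with prescribed payoffs in undiscounted stochastic games with many players. Their results do not cover discounted payoffs (Brice 2026). For graph games with $\omega$-recognizable preferences, constrained existence of subgame-perfect equilibria is EXPTIME-complete (Bruyère et al. 2026).

We make two main contributions. Theorem 1 determines exactly which sets of orderings make every LMDP solvable. Its core is an existence proof for two objectives that makes no assumption on the transitions, rewards, or partition. Theorem 2 shows that with three objectives, existence is as hard as deciding whether a computable, infinitely branching tree has an infinite path. This holds for finite, fully observable models with discount factor $1/2$ and no payoff constraint. Both results concern zero slack.

Section 2 defines optimality. Section 3 proves the results. Section 4 applies them to published domains, and Section 5 states what remains open.

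## 2 Problem Definition

We use the model of Wray, Zilberstein, and Mouaddib (2015) with all slack variables equal to zero.

**Definition 1.** An **LMDP** consists of:

- a finite state set $S$ and finite nonempty action sets $A(s)$;
- transition probabilities $T(s,a,s')$ and a discount factor $\gamma\in[0,1)$;
- expected reward vectors $r(s,a)\in\mathbb R^k$;
- a partition of $S$ into regions $S_1,\dots,S_\ell$, each with an ordering $o_j$ of the $k$ objectives.

For $s\in S_j$, let $\preceq_s$ be the lexicographic total order on $\mathbb R^k$ given by $o_j$.

A *history* is a finite sequence of states and actions that starts at any state, ends in a state, and uses transitions of positive probability. A *policy* $\pi$ maps histories to distributions over actions. Let $V^\pi(h)$ be the expected discounted reward from the end of $h$ onward. If $h$ ends in $s$, let

$$Q^\pi(h,a)=r(s,a)+\gamma\sum_{s'}T(s,a,s')\,V^\pi(has').$$

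**Definition 2.** A policy $\pi$ is **optimal** if $Q^\pi(h,a)\preceq_s V^\pi(h)$ for every history $h$, with last state $s$, and every $a\in A(s)$. An LMDP is **solvable** if it has an optimal policy.

These are the zero-slack LVI equations, written over histories. Their stationary solutions are the fixed points of LVI.

### Self-Generating Families

We describe optimal policies with the method of Abreu, Pearce, and Stacchetti (1990). For a family $F=(F_s)_{s\in S}$ of subsets of $\mathbb R^k$, put

$$F_{s,a}=\Big\{r(s,a)+\gamma\sum_{s'}T(s,a,s')\,x^{s'} \;:\; x^{s'}\in F_{s'}\Big\}.$$

**Definition 3.** A uniformly bounded family $F$ of nonempty sets is **self-generating** if every $x\in F_s$ has *witnesses* $y^a\in F_{s,a}$, one for each $a\in A(s)$, such that $y^a\preceq_s x$ for all $a$, with equality for at least one.

Duplicating an action does not change this notion, so state-dependent action sets are only a convenience. The next proposition collects standard facts. Its first part says that optimality is subgame perfection in the game between regions.

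**Proposition 1.**

1. A policy $\pi$ is optimal if and only if no region $S_j$ can improve $V^\pi(h)$ under $o_j$, at any history $h$, by changing the decisions made in $S_j$.
2. A solvable LMDP has a deterministic optimal policy.
3. An LMDP is solvable if and only if it has a self-generating family.

*Proof.* Let $\pi$ be optimal. Since $V^\pi(h)$ is an average of vectors that are at most $V^\pi(h)$, every action in the support of $\pi(h)$ has $Q^\pi(h,a)=V^\pi(h)$. For any policy $\pi'$, telescoping gives

$$V^{\pi'}(h)-V^\pi(h)=\mathbb E^{\pi'}\sum_{n\ge0}\gamma^n\big(Q^\pi(h^n,a^n)-V^\pi(h^n)\big),\qquad h^0=h.$$

If $\pi'$ differs from $\pi$ only in $S_j$, every term is at most $0$ under $o_j$. So is the total, as one sees from the first objective in which a term of positive weight is nonzero. The converse follows by deviating at a single history. This proves (1). If $\pi'$ selects one action from each support, all terms vanish, which proves (2).

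For (3), the values of a deterministic optimal policy form a self-generating family. Conversely, given such a family, assign each initial state $s$ a *promise* in $F_s$. At a history with promise $x$, choose witnesses and play an action with $y^a=x$. For every action $b$, give its successors the promises $x^{s'}$ that represent $y^b$. The promises are bounded and satisfy the policy evaluation equations, so they equal $V^\pi$. Hence $Q^\pi(h,b)=y^b\preceq_s V^\pi(h)$. □

## 3 Theoretical Analysis

We first prove existence for two objectives. We then characterize the sets of orderings that guarantee existence, and prove undecidability for three objectives. Below, to *quit* means to receive a stated reward and move to an absorbing state with zero reward.

### Existence for Two Objectives

Memory is necessary even here. Let $\gamma=1/2$, and let state $s_i$ rank objective $i$ first, for $i=1,2$. Each state can *pass* to the other with reward zero, or quit. Quitting pays $(-1,4)$ at $s_1$ and $(-4,1)$ at $s_2$. The four stationary deterministic policies form a cycle of strict improvements:

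$$(\text{quit},\text{quit})\to(\text{quit},\text{pass})\to(\text{pass},\text{pass})\to(\text{pass},\text{quit})\to(\text{quit},\text{quit}).$$

Thus LVI has no fixed point. Nevertheless, this LMDP is solvable.

For later use we work in a larger class. A model is *quasi-finite* if its state set is arbitrary, its rewards are bounded, each state has finitely many actions and successors, and only finitely many states have more than one action. Such a model has finitely many stationary deterministic policies.

The proof raises lower bounds on acceptable values, in the spirit of Flesch et al. (2010). The difficulty is that these bounds do not define closed sets, so nothing need satisfy them in the limit. We maintain a stationary policy that does.

**Proposition 2.** Every quasi-finite model with two objectives has a self-generating family $F$ and a stationary deterministic policy $\sigma$ with $V^\sigma(s)\in F_s$ for all $s$.

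*Proof.* A *plan* is an infinite tree whose nodes are labeled by state-action pairs, with one child for each possible successor state. The *value* of a node is the expected discounted reward of its subtree.

A *threshold* is a family $U$ of sets $U_s\subseteq\mathbb R^2$, each upward closed under $\preceq_s$. Both $U_s$ and its topological closure $\overline{U_s}$ are preserved by adding coordinatewise nonnegative vectors.

A plan is *$U$-valid* if each node at a state $s$ has its value in $U_s$. Let $F^U_s$ be the set of values of $U$-valid plans from $s$. For a stationary deterministic $\sigma$, a plan is *nearly $(U,\sigma)$-valid* if each node at a state $s$ either has its value in $U_s$, or has its value in $\overline{U_s}$ and plays $\sigma(s)$.

Say that $\sigma$ *protects* $U$ if:

- **(P1)** $V^\sigma(s)\in U_s$ for all $s$;
- **(P2)** $F^U_{s,\sigma(s)}\subseteq U_s$ for all $s$;
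- **(P3)** every nearly $(U,\sigma)$-valid plan is $U$-valid.

*Step 1: There is a minimal protected threshold.* The threshold $U_s=\mathbb R^2$ is protected. Consider a chain of protected thresholds under inclusion, with intersection $U$. Since there are finitely many stationary deterministic policies, a single $\sigma$ protects a subchain with the same intersection.

For each member $W$ of this subchain, we have $F^U\subseteq F^W$, and every nearly $(U,\sigma)$-valid plan is nearly $(W,\sigma)$-valid. Thus (P1)–(P3) pass to $U$. By Zorn's lemma there is a minimal protected threshold.

Fix such a threshold $U$, protected by $\sigma$, and put $F=F^U$. By (P1), $V^\sigma(s)\in F_s$ for all $s$.

*Step 2: Raise the threshold at one state.* Fix a state $t$, and write $\uparrow\! X$ for the upward closure of $X$ under $\preceq_t$. The sets $\uparrow\! F_{t,a}$ are nested because $\preceq_t$ is total. Choose $a^*$ for which this set is smallest, taking $a^*=\sigma(t)$ if possible. Set

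$$U'_t=\;\uparrow\! F_{t,a^*},\qquad \sigma'(t)=a^*,$$

and let $U',\sigma'$ agree with $U,\sigma$ elsewhere. By (P2),

$$F_{s,\sigma'(s)}\subseteq U'_s\subseteq U_s\quad\text{for all }s. \tag{1}$$

We show that $\sigma'$ protects $U'$. Property (P2) follows from (1) and $F^{U'}\subseteq F$.

*Step 3: Property (P3).* Let $P$ be nearly $(U',\sigma')$-valid. It suffices to prove that $P$ is $U$-valid. Then every node playing $\sigma'(s)$ has its value in $U'_s$ by (1), and all other nodes do by hypothesis.

If $a^*=\sigma(t)$, then $P$ is nearly $(U,\sigma)$-valid, and we are done. Otherwise there is a point $p\in F_{t,\sigma(t)}\setminus U'_t$. By (P2), $p\in U_t$, so $p$ is the value of a $U$-valid plan $P_p$ from $t$. Moreover,

$$p\prec_t y\quad\text{for all }y\in U'_t. \tag{2}$$

Name the objectives so that $t$ ranks objective 1 first. Call a node of $P$ *deficient* if its state is $t$ and its value $x$ satisfies $x\prec_t p$. Such a node plays $a^*$ and has $x\in\overline{U'_t}$. By (2), $x_1\ge p_1$. Hence $x_1=p_1$, and the *deficit* $p_2-x_2$ is positive.

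Suppose deficient nodes exist, and let $D\in(0,\infty)$ be the supremum of their deficits. Take any deficient node $v$, with value $x$. On each path leaving $v$, replace the subtree of the first deficient node strictly below $v$ by $P_p$. At every retained node of the subtree of $v$, the first coordinate is unchanged and the second does not decrease. The new value $x'$ of $v$ satisfies

$$x'_1=p_1,\qquad x'_2\le x_2+\gamma D.$$

Each child subtree of $v$ is now nearly $(U,\sigma)$-valid:

- Inserted nodes belong to a $U$-valid plan.
- Retained nodes at $t$ were not deficient, so their values are at least $p$ and lie in $U_t$.
- Retained nodes at other states met the condition before, and gained a nonnegative vector.

By (P3) for $(U,\sigma)$, these subtrees are $U$-valid. Thus $x'\in F_{t,a^*}$, and (2) gives $p_2<x'_2\le x_2+\gamma D$. Every deficit is therefore less than $\gamma D$, contradicting $D>0$.

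So $P$ has no deficient node, and all its nodes at $t$ have values in $U_t$. It is therefore nearly $(U,\sigma)$-valid, and hence $U$-valid.

*Step 4: Property (P1).* Consider the plans that follow $\sigma'$ for $n$ steps and $\sigma$ afterwards. By induction using (1), they are $U$-valid, and for $n\ge1$ the plan from $s$ has its value in $U'_s$. Letting $n\to\infty$ gives $V^{\sigma'}(s)\in\overline{U'_s}$. The plans of $\sigma'$ are therefore nearly $(U',\sigma')$-valid. By Step 3 they are $U'$-valid.

*Step 5: Conclusion.* Minimality gives $U'=U$. For every action $a$ at $t$,

$$F_t\subseteq U_t=\;\uparrow\! F_{t,a^*}\subseteq\;\uparrow\! F_{t,a}.$$

Thus each $x\in F_t$ has a witness for every action. For the first action of a valid plan with value $x$, we may take $x$ itself. Since $t$ was arbitrary, $F$ is self-generating. □

### Orderings That Guarantee Existence

A *block* is a set of consecutively ranked objectives. Proposition 2 can be applied to one block at a time.

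**Proposition 3.** Suppose the objectives of a quasi-finite model are divided into blocks of size at most two, and all states rank the blocks in the same order. Then the model has a self-generating family.

*Proof.* Use induction on the number of blocks. Proposition 2 gives a self-generating family $F$ for the first block alone, padded with a zero objective if necessary. If there is only one block, we are done.

For each $x\in F_s$, choose one action $a$ with witness $y^a=x$. For every other action $b$, choose $y^b\prec_s x$ if possible, and $y^b=x$ otherwise. In the latter case $x$ is the least element of $F_{s,b}$. Hence only finitely many pairs $(s,x)$ have two actions with witness $x$. Fix representations

$$y^b=r_{\mathrm{first}}(s,b)+\gamma\sum_{s'}T(s,b,s')\,x^{b,s'},\qquad x^{b,s'}\in F_{s'},$$

where $r_{\mathrm{first}}$ is the reward in the first block.

Build a model on the pairs $(s,x)$, keeping only the actions with $y^b=x$. Action $b$ leads to $(s',x^{b,s'})$ with probability $T(s,b,s')$. Rewards and orderings are those of the remaining blocks. This model is quasi-finite, so by induction it has a self-generating family $G$. Put

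$$H_s=\{(x,z):x\in F_s,\ z\in G_{(s,x)}\}.$$

Let $(x,z)\in H_s$. For a kept action $b$, pair $x$ with the witness for $z$ in $G_{(s,x),b}$. This gives a witness in $H_{s,b}$, with equality for at least one $b$. For a discarded action $b$, extend each $x^{b,s'}$ to any element of $H_{s'}$. The resulting vector has first block $y^b\prec_s x$, so it is also a witness. Thus $H$ is self-generating. □

The obstruction to existence is a two-state loop. It adapts the pattern of an undiscounted example of Solan and Vieille (2003).

**Proposition 4.** Let $k=3$ and $\gamma=1/2$. Suppose state $s_1$ ranks objective 1 first and state $s_2$ uses the ordering $(2,3,1)$. Each can pass to the other with reward zero, or quit. Quitting pays $(-1,1,0)$ at $s_1$ and $(-4,0,1)$ at $s_2$, and $s_2$ has no other action. Then every deterministic optimal policy plays, at some history ending in $s_1$, an action other than passing or quitting. If $s_1$ has no such action, the LMDP is unsolvable.

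*Proof.* Suppose the policy only passes or quits at $s_1$. Let $h_n$ be the history of $n$ passes from $s_1$.

If the policy quits at $h_n$ with $n$ odd, then passing at $h_{n-1}$ has first coordinate $-2$. So it also quits at $h_{n-1}$.

If it quits at $h_n$ with $n$ even, it passes at every earlier $h_m$. Indeed, by backward induction, passing yields $\gamma^{n-m}(-1,1,0)$. This beats quitting in objective 1 at $s_1$ and in objective 2 at $s_2$.

Hence the policy quits at no more than two of these histories. For large odd $n$, its value at $h_n$ is $0\prec_{s_2}(-4,0,1)$, contradicting optimality. The last claim follows from Proposition 1. □

**Theorem 1.** Let $\mathcal O$ be a nonempty set of orderings of $k$ objectives. Every LMDP with orderings from $\mathcal O$ is solvable if and only if the ranks of each objective in any two members of $\mathcal O$ differ by at most one.

For $k=2$, the optimal policy can be chosen to agree with a stationary deterministic policy on every history that it generates, from every initial state.

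*Proof.* Assume the rank condition, and number the objectives according to one member of $\mathcal O$. Every other member moves each objective by at most one place, so it is a product of disjoint adjacent swaps. The swaps $(i-1,i)$ and $(i,i+1)$ cannot both occur in $\mathcal O$, since objective $i$ would then have ranks $i-1$ and $i+1$. The swapped pairs and the remaining singletons therefore form common blocks. Propositions 3 and 1 give solvability.

For $k=2$, take $F$ and $\sigma$ from Proposition 2. In the construction of Proposition 1, start with the promises $V^\sigma(s)$. Fulfill each by playing $\sigma(s)$ and promising $V^\sigma(s')$.

Conversely, suppose an objective $f$ stands at least two places later in $o'$ than in $o$. Then two objectives precede $f$ in $o'$ and follow it in $o$. Rename $f$ as 1, and these two as 2 and 3 in their $o'$ order. Give all other objectives zero reward. Proposition 4, with $o$ at $s_1$ and $o'$ at $s_2$, gives an unsolvable LMDP. □

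### Undecidability for Three Objectives

A problem is $\Sigma^1_1$ if it asks for the existence of a function $\mathbb N\to\mathbb N$ satisfying an arithmetical condition. We use two theorems of Kleene (see Rogers 1967). Deciding whether a primitive recursive tree of finite sequences of natural numbers has an infinite path is $\Sigma^1_1$-complete. Also, some computable tree has an infinite path but no hyperarithmetical one.

**Theorem 2.** Fix any three orderings of three objectives with different first objectives, and let $\gamma=1/2$. Solvability of LMDPs with these orderings and rational data is $\Sigma^1_1$-complete. Moreover, some such LMDP is solvable but has no hyperarithmetical, and hence no computable, deterministic optimal policy.

The reduction stores a machine configuration in a value vector. As in Ummels and Wojtczak (2011), quitting options impose lower bounds on values. A rotating weight vector turns these bounds into equalities. A lexicographic tie forces each guessed number to be finite.

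*Proof.* The values of a deterministic policy are uniformly computable relative to that policy, so its optimality is an arithmetical condition. By Proposition 1, solvability is $\Sigma^1_1$. We prove hardness in four steps.

*Step 1: Encode the tree.* Given a tree, build a Turing machine with a one-way infinite tape that receives an advice number $m\ge0$ at every step. It ignores the advice except in a special, noninitial control state, where it marks cell $m$. It repeatedly requests a mark, finds and erases it, and appends its position to a stored sequence. It halts if the sequence leaves the tree. The machine has an infinite run exactly when the tree has an infinite path, and the advice of any infinite run computes such a path.

Write configurations as infinite words over $\Gamma=\{0,2,\dots,2N-2\}$. The first letter records the control state, and the scanned cell is flagged. Let $w^1$ be the initial configuration, which we take to be nonhalting.

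We can construct a finite automaton $\mathcal N$ that reads triples $(w,v,w')\in\Gamma^\omega\times\{0,1\}^\omega\times\Gamma^\omega$ letter by letter and has the following property. If $w$ is a configuration and $v=0^m10^\omega$, then $\mathcal N$ has an infinite run exactly when $w'$ is the successor of $w$ under advice $m$. The automaton remembers both control states, verifies the transition at the head, and checks each cell against its neighbors.

Delete the states of $\mathcal N$ that have no infinite run. Let $\mathcal K$ be the two-state automaton whose infinite runs read $0^\omega$ and the words $0^m10^\omega$.

Put $\beta=1/(2N+2)$ and $[w]=\sum_{i\ge0}w_i\beta^i$. Distinct words with digits in $\{0,\dots,2N-1\}$ have distinct values. Since the letters of $\Gamma$ are even, the number $[w]+[v]$ determines both $w\in\Gamma^\omega$ and $v\in\{0,1\}^\omega$.

*Step 2: Build the LMDP.* Name the objectives so that $o_j$ ranks $j$ first and $o_2=(2,3,1)$. Objective indices are taken modulo 3, and $e_j$ denotes a unit vector. Define

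$$\lambda^j=4e_j+e_{j+1}+2e_{j+2},\qquad d^j=2e_{j+1}-e_{j+2}.$$

The vectors $d^j$ and $d^{j+1}$ are linearly independent, and

$$\lambda^j\cdot d^j=\lambda^j\cdot d^{j+1}=0,\qquad \lambda^j=2\lambda^{j+1}-7e_{j+1}. \tag{3}$$

Let $\rho=1/6$, $M=100N$, and $X^*=\rho([w^1]+1)d^1$. The states are listed below, and unstated rewards are zero.

- **Threats** $z_1,z_2$ use $o_1,o_2$, respectively. Each can pass to the other or quit. Quitting pays $(-M,-4M,0)$ at $z_1$ and $(-4M,-M,0)$ at $z_2$.
- **Automaton states** use $o_1$. For each $j$ there are copies $\mathcal N_j$ and $\mathcal K_j$ of the automata. Each transition is an action that reaches its target with probability $2\beta$, and $z_1$ otherwise. Reading $(a,b,a')$ in $\mathcal N_j$ pays $(a+b)d^j-\rho a'd^{j+1}$. Reading $b$ in $\mathcal K_j$ pays $-2\rho b\,d^{j+1}$.
- **Guards** $g_j$ use $o_j$. Writing $o_j=(j,p,q)$, the guard can quit with reward $e_p-3e_q$ or go to the start of $\mathcal K_j$.
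- **Checkpoints** $c_j$ use $o_j$. A checkpoint can quit with reward $-M(e_{j+1}+e_{j+2})$. Its other action goes to the start of $\mathcal N_j$, to $g_j$, or to $c_{j+1}$, with probability $1/3$ each.
- **Tests** $u_2,u_3$ use $o_2,o_3$, respectively. State $u_2$ can quit with reward $(0,0,-1)$ or go to $c_1$ with reward $-\gamma X^*$. State $u_3$ can quit with reward $(-4,0,0)$ or go to $u_2$.
- **The loop** $s_1,s_2$ is that of Proposition 4, with orderings $o_1,o_2$ and one extra action from $s_1$ to $u_3$.

The *run value* of an infinite automaton run with rewards $r^0,r^1,\dots$ is $\sum_i\beta^ir^i$. Automaton rewards have max norm at most $4N$, so run values have max norm at most $8N$.

*Step 3: An infinite machine run gives an optimal policy.* Let the run have configurations $w^1,w^2,\dots$ and advice $m_1,m_2,\dots$. We may take $m_1=0$. Put

$$X^n=\rho\big([w^n]+\beta^{m_n}\big)d^n,$$

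so that $X^1=X^*$. We give a self-generating family, assigning $\{0\}$ to the absorbing state.

At $z_i$, take $0$ and the quitting reward. Passing with promise $0$ yields $0$ and beats quitting. Passing with the other promise yields $-2M$ in objective $i$ and loses to quitting.

At an automaton state, take all run values from that state. Each is obtained by following its run with promise $0$ at $z_1$. After any other action, promise the quitting reward at $z_1$. Since $\beta\le1/4$, that action then has first coordinate at most

$$4N+8N\beta-\tfrac12(1-2\beta)M\le-19N,$$

which is below that of every run value.

At $g_j$, take $\{-\rho\beta^md^{j+1}:m\ge0\}$. These values come from $\mathcal K_j$. They beat quitting because their $j$th coordinate is positive.

At $c_j$, take $\{X^n:n\equiv j \pmod 3\}$. We have $X^n=\rho(Y+Z+X^{n+1})$, where

$$Y=\big([w^n]+\beta^{m_n}\big)d^j-\rho[w^{n+1}]d^{j+1},\qquad Z=-\rho\beta^{m_{n+1}}d^{j+1}$$

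are available at the start of $\mathcal N_j$ and at $g_j$. The $j$th coordinate of $X^n$ is zero and the others exceed $-M$, so $X^n$ beats quitting.

Finally, take $\{0\}$ at $u_2,u_3,s_1$ and $\{(-4,0,1)\}$ at $s_2$. At the first three states, moving toward $c_1$ yields $0$, and every alternative is worse. At $s_2$, quitting beats passing. By Proposition 1, the LMDP is solvable.

*Step 4: An optimal policy gives an infinite machine run.* Fix a deterministic optimal policy. All values below are its values at histories ending in the named states.

A value $Y$ at the start of $\mathcal N_j$ is a run value plus a nonnegative combination of the two threat rewards. The run value is orthogonal to $\lambda^j$ by (3), and both threat rewards have negative inner product with $\lambda^j$. Hence $\lambda^j\cdot Y\le0$, with equality only if

$$Y=([\tilde w]+[v])d^j-\rho[w']d^{j+1} \tag{4}$$

for a triple $(\tilde w,v,w')$ on which $\mathcal N$ has an infinite run.

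The same reasoning applies to $\mathcal K_j$. The quitting reward at $g_j$ also has negative inner product with $\lambda^j$. So a value $Z$ at $g_j$ satisfies $\lambda^j\cdot Z\le0$, with equality only if

$$Z=-\rho\beta^{m'}d^{j+1}\quad\text{for some }m'\ge0. \tag{5}$$

The word $0^\omega$ is excluded here because the guard strictly prefers quitting to the value $0$.

Every value $X$ at $c_j$ has $X_j\ge0$, since quitting is available. If the policy quits there, then $\lambda^j\cdot X<0$. Otherwise $X=\rho(Y+Z+X')$, where $X'$ is a value at $c_{j+1}$. By (3),

$$\lambda^j\cdot X=\rho\big(\lambda^j\cdot Y+\lambda^j\cdot Z+2\lambda^{j+1}\cdot X'-7X'_{j+1}\big). \tag{6}$$

Let $\mu$ be the supremum of $\lambda^j\cdot X$ over all $j$ and all histories ending in $c_j$. It is finite, and (6) gives $\mu\le\max\{0,\mu/3\}$. Hence $\mu\le0$, and all four terms on the right of (6) are nonpositive.

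By Proposition 4, the policy moves from $s_1$ to $u_3$ at some history. It does not then quit at $u_3$, since the move would have first coordinate $-2$ and lose to quitting at $s_1$. The value at $u_3$ has nonnegative third coordinate, so the policy does not quit at $u_2$ either.

Let $X$ be the ensuing value at $c_1$, and put $\Delta=X-X^*$. Optimality at $c_1$, $u_2$, and $u_3$ gives $\Delta_1\ge0$, $\Delta_2\ge0$, and $\Delta_3\ge0$, respectively. But $\lambda^1\cdot\Delta=\lambda^1\cdot X\le0$, and $\lambda^1$ is strictly positive. Therefore $X=X^*$.

Now suppose a history at $c_j$ has value $X=\rho([w]+\beta^m)d^j$, where $w$ is a configuration. Then $\lambda^j\cdot X=0$, so the policy does not quit, and every term in (6) vanishes. Thus (4) and (5) hold. Also $X'_{j+1}=0$ and $\lambda^{j+1}\cdot X'=0$, which make $X'$ a multiple of $d^{j+1}$. Comparing coefficients in $X=\rho(Y+Z+X')$ gives

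$$[\tilde w]+[v]=[w]+\beta^m,\qquad X'=\rho\big([w']+\beta^{m'}\big)d^{j+1}.$$

The first equality forces $\tilde w=w$ and $v=0^m10^\omega$. So $w'$ is the successor of $w$ under advice $m$. The second equality lets us repeat the argument. Starting from $X^*$, we obtain an infinite run. This completes the reduction.

Each advice number can be computed from the policy, by following it through the corresponding copy of $\mathcal K$ until it reads $1$. Thus every deterministic optimal policy computes an infinite path of the tree. Applying the construction to Kleene's tree proves the last claim. □

### Relation to Other Models

If each region maximizes its own weighted sum of the objectives, a deterministic subgame-perfect policy always exists, as a limit of finite-horizon solutions. For rational data these policies form an effectively closed set in a finitely branching space, so the leftmost one is computable from the halting problem. Proposition 4 and Theorem 2 show that lexicographic preferences lose both properties. This widens the gap between LMDPs and scalarization identified by Wray, Zilberstein, and Mouaddib (2015), since it applies even when the weights depend on the region.

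Proposition 2 also concerns two-player turn-based discounted games. It gives a subgame-perfect equilibrium whenever each player breaks ties in favor of the other. In a *secure* equilibrium, each breaks ties against the other (De Pril et al. 2014). The proof of Proposition 4 uses tie-breaking only to prefer $(-4,0,1)$ to $0$ at $s_2$. After deleting the third coordinate, it therefore gives a two-player discounted game with no subgame-perfect secure equilibrium.

## 4 Application to Benchmark Domains

The semi-autonomous driving domain of Wray, Zilberstein, and Mouaddib (2015) has two objectives, time and fatigue. By Theorem 1, its zero-slack version is solvable for every finite road network and driver model. This includes drivers who repeatedly tire and recover, so that the two regions depend on each other. The vehicle executes a stationary rule and needs memory only after a departure from that rule.

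Each of the three domains of Rustagi, Anand, and Saisubramanian (2025) has three objectives and three contexts with different top priorities. Theorem 2 applies to these sets of orderings. Particular instances may be easy, but no algorithm can decide solvability for all models that use them.

## 5 Conclusion

Exact conditional lexicographic preferences can always be satisfied precisely when no objective moves by more than one rank. With three competing top priorities, solvability is $\Sigma^1_1$-complete. In particular, no system of finite, mechanically checkable certificates covers all solvable instances, or all unsolvable ones.

Three questions remain open. Our existence proof is nonconstructive, and the complexity of finding its stationary rule is unknown. We have not determined whether solvability is decidable for two orderings that violate the rank condition. Finally, Theorem 1 does not cover the LVI equations with positive slack, where improving one action can remove another from consideration.
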